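\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\hcut}{\widehat{\operatorname{cut}}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hT}{\hat T}
\newcommand{\hd}{\hat d}

\begin{document}

\title{Sharp Unlabeled-Sample Rates for Inductive Learning\\ on Data-Augmentation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
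\maketitle

\begin{abstract}
Graph-based guarantees for data augmentation assume good connectivity either of the population
graph, which the learner never sees, or of the graph on a finite sample. We determine when the
sample inherits this connectivity from the population. The main result is a generalization bound for
all cuts at once. For any kernel bounded by $\kappa$ with degrees of order one, every binary labeling
of the $m$-point sample graph extends to the population with a cut at most $1+\eps$ times its sample
cut, plus $O_\eps(\kappa/m)$. The additive term improves to $O_\eps(q_\lambda/m)$ plus a term
exponentially small in $m\lambda$, where $q_\lambda$ counts the regions behind bottlenecks of width
$\lambda$. No hypothesis class, geometry, spectral gap or connectivity is assumed, and the sample
graph may have constant average degree. We deduce the minimax \emph{inductive} error of learning
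from the sample graph. With $n_L\le\kappa/32$ labels, $q$ clusters of conductance $\rho$ and
augmentation error $\alpha$, it is of order $q/n_L+\alpha/\rho+\exp(-\Theta(m\rho/\kappa))$. The
unlabeled sample size needed for small constant error is therefore $\Theta(\kappa/\rho)$.
\end{abstract}

\section{Introduction}

Data augmentation joins inputs that can arise from a common seed. If the classes are well connected
in the resulting graph and few edges run between them, a few labels determine the rest. There are
two standard ways to make this precise. \citet{haochen} put the assumptions on the \emph{population}
graph and reach finite samples through a parametric class of encoders. \citet{oberman}, building on
\citet{jz}, works on the graph of the unlabeled \emph{sample} and needs no such class. That paper
states a transductive bound of the form $C/n_L$ plus the cut of the labeling, with $C$ determined by
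the sample graph, and it leaves prediction at unseen points open.

Predicting at a new point is easy once the sample is labeled well, since its neighbors can vote. The
hard part of an inductive theory is to show that the sample graph is good whenever the population
graph is. Sampling may create sparse cuts that the population does not have, and each of them is a
labeling that looks as plausible as the true one. There are $2^m$ candidates, and the cuts that
matter are very small.

Additive error bounds are poorly suited to this task. The sample operator deviates from its limit by
about $\sqrt{\kappa/m}$, while a cluster of conductance $\rho$ may have a spectral gap of only
$\rho^2$. A perturbation argument therefore asks for $m\gtrsim\kappa/\rho^4$. Relative bounds on cuts
are known for low-dimensional manifolds, but their proofs use geometry that an augmentation graph
need not have. We prove a relative bound for general kernels, and it gives the correct sample size.

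\paragraph{Contributions.}
\begin{itemize}
\item \textbf{All cuts generalize at a fast rate (Theorem~\ref{thm:main}).} Every cut of the sample
graph is close to a population cut that is at most $1+\eps$ times as large, up to an additive term
governed by bottlenecks.
\item \textbf{Expansion is inherited (Theorem~\ref{thm:exp}).} The sample size needed depends on the
width of the narrowest bottleneck. Given that width, it depends only logarithmically on the
conductance.
\item \textbf{The minimax inductive rate (Theorems~\ref{thm:upper} and~\ref{thm:lower}).} We give
upper and lower bounds in the number of labels, the augmentation error and the number of unlabeled
points. They match up to constant factors and the constant in the exponent. The clusters need not be
balanced.
\end{itemize}

\paragraph{Consequences.}
(i) \emph{An unlabeled budget.} To bring the sampling term below a small $\eta$ takes
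$\Theta((\kappa/\rho)\log(1/\eta))$ unlabeled points in the worst case.
(ii) \emph{Spectral probes.} A probe on the sample Laplacian has error $O(q/n_L+\alpha/\rho^2)$
from $\tilde O(\kappa/\rho)$ points, with no need for its eigenvectors to converge.
(iii) \emph{Vertex sampling.} A connected regular edge-transitive graph keeps nearly all of a small
Cheeger constant when sampled down to logarithmic degree, however small that constant is.

\section{Setup and notation}

\subsection{The population graph and the sample graph}
Let $(\X,\mu)$ be a probability space of views. A positive pair consists of two independent
augmentations of one random seed. If $\mu$ is the law of a single view, the \emph{augmentation
kernel} $k$ is the density of a positive pair with respect to $\mu\otimes\mu$. Its degree
$d(x)=\int k(x,x')\,d\mu(x')$ equals one. Our upper bounds allow more general kernels.

\begin{assumption}[Bounded kernel]\label{ass:k}
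The kernel $k:\X\times\X\to[0,\kappa]$ is symmetric and measurable, and $0<a\le d(x)\le1$ for all $x$.
\end{assumption}

This is assumed throughout. The letters $c,C$ denote positive constants that depend only on $a$ and
may change between occurrences. The sample graph has nodes $x_1,\dots,x_m$, drawn independently from
$\mu$, and weights $k(x_i,x_j)$. Write $\hmu$ for the uniform measure on its nodes. If $k$ takes only
the values $0$ and $\kappa$, a node has about $m/\kappa$ neighbors. Any $D$-regular graph on $N$
vertices is an example, with $\kappa=N/D$.

\subsection{Cuts and bottlenecks}
For a measurable labeling $f$ of $\X$ and a labeling $\sigma$ of the nodes, define
\begin{align*}
\cut(f)&=\iint k(x,x')\one\{f(x)\ne f(x')\}\,d\mu\,d\mu, &
\hcut(\sigma)&=\frac1{m^2}\sum_{i,j}k(x_i,x_j)\one\{\sigma_i\ne\sigma_j\},\\
\mix(\sigma,f)&=\frac1m\sum_i\int k(x_i,x)\one\{\sigma_i\ne f(x)\}\,d\mu(x).
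\end{align*}
For an augmentation kernel and the true labeling $y$, the \emph{augmentation error} $\cut(y)$ is the
probability that a positive pair has two different labels. The mixed cut measures how well $f$
extends $\sigma$. It compares the label of a node with the values of $f$ on the whole population
neighborhood of that node.

Put $w(A,B)=\int_A\int_Bk\,d\mu\,d\mu$ and $\partial A=w(A,A^c)$. Let $\delta=a/(2\kappa)$, and call
$A$ \emph{large} if $\mu(A)\ge\delta$. Since $w(A,A)\le\kappa\mu(A)^2$, small sets always expand:
\begin{equation}\label{eq:small}
\mu(A)\le\delta\quad\Longrightarrow\quad\partial A\ge a\mu(A)/2 .
\end{equation}

\begin{definition}[Bottleneck count]
For $\lambda>0$, let $q_\lambda$ be the maximum number of disjoint large sets $A$ with
$\partial A\le\lambda$.
\end{definition}

This is the number of components at resolution $\lambda$. It always lies between $1$ and $2\kappa/a$.

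\section{All cuts generalize at a fast rate}

A fixed labeling satisfies $\E\,\hcut(f)\le\cut(f)$. The first result is a converse that holds for
labelings chosen after seeing the sample.

\begin{theorem}[Cut generalization]\label{thm:main}
Let $0<\eta\le\eps\le1$ and $\lambda>0$, and suppose that
\begin{equation}\label{eq:m}
m\ \ge\ C\left[\frac{\kappa}{\eps^4}\log\frac2\eta
+\frac1{\eps^2\lambda}\log\Big(2+\frac{\kappa\lambda}\eta\Big)+\frac{q_\lambda}{\eps\eta}\right].
\end{equation}
With probability at least $1-Ce^{-c\eps\eta m}-Ce^{-cm/\kappa}$, for every $\sigma\in\{\pm1\}^m$
there is a labeling $f:\X\to\{\pm1\}$ with
\[
\cut(f)\le(1+\eps)\,\hcut(\sigma)+\eta,\qquad \mix(\sigma,f)\le5\,\hcut(\sigma)+\eta .
\]
\end{theorem}

\paragraph{Reading the bound.}
Take $\lambda=\eps^2/\kappa$ and use $q_\lambda\le2\kappa/a$. For \emph{every} kernel, as soon as
$m/\kappa\ge C\eps^{-4}\log(2/\eps)$, one may take $\eta$ of order $\kappa/(\eps m)$. This covers
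sample graphs of bounded degree, which are typically disconnected. With few bottlenecks the error is
much smaller. For $\eps=1$ and $C/m\le\lambda\le1/\kappa$, condition \eqref{eq:m} allows
\[
\eta=O\!\left(\frac{q_\lambda}{m}+\kappa\lambda\,e^{-cm\lambda}\right).
\]
The first term is an unlabeled counterpart of the rate $q/n_L$. The second is the weight lost when
there are $\kappa$ necks of width $\lambda$ and the sample misses each with probability
$e^{-\Theta(m\lambda)}$. The example behind Theorem~\ref{thm:lower} has this form.

\paragraph{Proof idea.}
We first count the population labelings of cut at most $r$, up to errors of mass $O(r)$. Once their
averages on $q_\lambda$ fixed sets are specified, their smoothed versions have VC dimension
$O(r/\lambda)$. We then improve an extension of $\sigma$ one scale at a time. An extension of quality
$r$ shows that $\sigma$ differs from one of the counted labelings on only $O(rm)$ nodes. A small
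random subset of these nodes is enough to approximate the neighborhood vote of $\sigma$. The
approximate vote has a short description, so it generalizes, and it yields an extension of cut
$\hcut(\sigma)+O(\eps r)$. The scale $r$ decreases until it is comparable to $\hcut(\sigma)$. All
proofs are in Appendix~\ref{app}.

\section{The sample graph inherits expansion}

\begin{definition}[Conductance and width]
Let $0<\rho\le1$ and $\rho\delta\le\lambda\le\delta$. The kernel is a
\emph{$(\rho,\lambda)$-expander} if every $A$ with $\mu(A)\le1/2$ has $\partial A\ge\rho\mu(A)$, and
also has $\partial A\ge\lambda$ when it is large.
\end{definition}

Conductance $\rho$ alone gives width $\lambda=\rho\delta$. Let $s(\sigma)$ be the fraction of nodes
on the smaller side of $\sigma$. The Cheeger constant of the sample graph is
$\hat\rho=\min_\sigma\hcut(\sigma)/(2s(\sigma))$, over nonconstant $\sigma$.

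\begin{theorem}[Sample expansion]\label{thm:exp}
Let the kernel be a $(\rho,\lambda)$-expander.
\begin{enumerate}
\item[(i)] There is a constant $C_1$, depending only on $a$, such that for all $m$
\[
\E\max_{\sigma\in\{\pm1\}^m}\Big[s(\sigma)-\frac{C_1}\rho\,\hcut(\sigma)\Big]
\le C\,\frac{\kappa\lambda}\rho\,e^{-cm\lambda}.
\]
\item[(ii)] If $a=1$, $0<\eps\le1$ and $m\ge C(\kappa\eps^{-4}+\lambda^{-1}\eps^{-2})\log(2m)$, then
$\hat\rho\ge(1-C\eps-C\rho)\rho$ with probability at least $1-C/m$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
A graph can have small conductance because it is long or because it has a narrow neck. Narrow necks
are expensive in unlabeled data, whereas length costs only a logarithm. Symmetry rules out narrow
necks.

\begin{proposition}[Symmetric graphs are wide]\label{prop:sym}
In a finite connected regular edge-transitive graph, every large set $A$ with $\mu(A)\le1/2$ has
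$\partial A\ge1/(512\kappa)$.
\end{proposition}

For these graphs, part (ii) applies at average sample degree $C\eps^{-4}\log(2m)$, with an absolute
constant and for every value of $\rho$.

\section{The minimax inductive rate}

Let $y:\X\to\{1,\dots,K\}$ be the true labeling. The learner sees the sample graph and the labels of
a uniformly random set of $n_L$ nodes. To predict at $x$ it may also use the weights $k(x,x_i)$. Its
error is $\err=\mu\{x:\hat y(x)\ne y(x)\}$.

\begin{assumption}[Expanding clusters]\label{ass:cl}
Let $0<\rho\le1$ and $\rho\delta\le\lambda\le\delta$. The labeling has $\cut(y)\le\alpha$, and $\X$
has a partition into at most $q$ clusters $Q$ with the following properties.
\begin{enumerate}
\item[(i)] Every $x\in Q$ has $\int_Qk(x,x')\,d\mu(x')\ge a$.
\item[(ii)] Every $A\subset Q$ with $\mu(A)\le\mu(Q)/2$ has $w(A,Q\setminus A)\ge\rho\mu(A)$, and
also $w(A,Q\setminus A)\ge\lambda$ when it is large.
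\end{enumerate}
\end{assumption}

The clusters are unknown, and they need not be balanced or pure. For a partition $\mathcal P$ of the
nodes, define the impurity
$G(\sigma,\mathcal P)=\frac1m\sum_{P\in\mathcal P}\frac1{|P|}\sum_{i,j\in P}\one\{\sigma_i\ne\sigma_j\}$.

\begin{definition}[Two probes]
The \emph{cluster probe} chooses, without using labels, a partition into at most $q$ parts that
minimizes
\[
Z(\mathcal P)=\max_{\sigma\in\{\pm1\}^m}\big[G(\sigma,\mathcal P)-(4C_1/\rho)\,\hcut(\sigma)\big].
\]
Each part takes the label of a uniformly chosen labeled node in it, or an arbitrary label if it has
none.

The \emph{spectral probe} takes the $q$ lowest eigenvectors $\phi_1,\dots,\phi_q$ of the unnormalized
sample Laplacian, orthonormal in $L^2(\hmu)$. It labels node $i$ by the largest coordinate of
\[
\frac1{n_L}\sum_{l\ \mathrm{labeled}}\ \sum_{j\le q}\phi_j(i)\phi_j(l)\,e_{y(x_l)},
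\]
where $e_y$ is the one-hot vector. Both probes predict at a new point $x$ by a plurality vote of all
nodes, with weights $k(x,x_i)$.
\end{definition}

\begin{theorem}[Inductive fast rate]\label{thm:upper}
Under Assumption~\ref{ass:cl}, the cluster probe satisfies, for all $m\ge n_L\ge1$ and all $K$,
\[
\E[\err]\le C\Big(\frac q{n_L}+\frac\alpha\rho+\frac{\kappa\lambda}\rho\,e^{-cm\lambda}\Big).
\]
With $\lambda=\rho\delta$, the last term is at most $e^{-cm\rho/\kappa}$. If
$m\ge C\lambda^{-1}\log(2m/\rho)$, the spectral probe satisfies $\E[\err]\le C(q/n_L+\alpha/\rho^2)$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $2\le q\le n_L\le\min(m,\kappa/32)$, $0<\rho\le1/8$ and $\alpha\ge0$. Consider any learner that
sees the sample, the $n_L$ labels, the test point, and all kernel values among these points. There
are an augmentation kernel and a binary labeling that satisfy Assumptions~\ref{ass:k}
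and~\ref{ass:cl}, with $a=1$ and $\lambda=\rho\delta$, for which
\[
\E[\err]\ge c\,\min\Big\{1,\ \frac q{n_L}+\frac\alpha\rho+e^{-128\,m\rho/\kappa}\Big\}.
\]
\end{theorem}

\paragraph{Proof idea.}
Theorem~\ref{thm:exp}, applied inside each cluster, shows that the true partition makes $Z$ small.
Any partition with small $Z$ is nearly pure for every labeling of small cut, so one label per part
suffices. For the lower bound, each class consists of many blocks attached to a hub through small
gateways. If the sample misses a gateway, nothing reveals which hub the block belongs to.

\section{Related work}

\subsection{Learning on augmentation graphs}
\citet{haochen} obtain a linear-probe error of order $\alpha/\rho^2$, up to a logarithm, under a
multiway expansion assumption on the population graph. Their sample bound depends on the complexity
of an encoder class. \citet{saunshi} show that such inductive biases are essential when augmentations
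barely overlap. \citet{jz} and \citet{oberman} take the sample graph as given. The latter passes to
the population through the additive operator bounds of \citet{rosasco}. The terms $q/n_L$ and
$\alpha/\rho$ are the expected ones under a cluster assumption. Our contribution is the dependence on
the unlabeled sample.

\subsection{Consistency of graph cuts}
For neighborhood graphs on Euclidean domains, \citet{gts} prove $\Gamma$-convergence of the cut
functional, and \citet{mp} prove consistency of Cheeger cuts down to the connectivity scale.
\citet{gmt} give rates on manifolds. These proofs use transport maps or partitions into small boxes,
in fixed dimension. They also identify a local continuum limit, which is not our aim. \citet{jlmss}
study Cheeger constants along convergent sequences of dense graphs, and \citet{divol} studies the
spectra of empirical metric-measure Laplacians.

\subsection{Sources of the proof techniques}
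Replacing a labeling by its best response to a subsample is an idea of \citet{ggr}. We combine it
with Maurey's empirical method and with sample compression \citep{lw}. That small cuts have VC
dimension controlled by edge connectivity is due to \citet{kss}. Our packing argument adapts
\citet{mv}, which in turn uses ideas of Dudley and Pajor. The local optimization in
Lemma~\ref{lem:cores} is in the spirit of \citet{ogt}, and Lemma~\ref{lem:tail} follows the proof of
the inequality of \citet{janson}. Proposition~\ref{prop:sym} uses a spectral form of Foster's
resistance identity.

\subsection{Closest prior results}
\citet{karger} shows that sampling \emph{edges} preserves all cuts within $1\pm\eps$ when the minimum
cut is large. Under \emph{vertex} sampling the edges are dependent and the vertex set changes. The
subsampling theorems of \citet{ggr}, \citet{afkk}, \citet{bhhs} and \citet{bk} preserve the value of
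Max-Cut or related problems up to an additive fraction of the total weight. In particular,
\citet{bhhs} already need only $\kappa\cdot\mathrm{poly}(1/\eps)$ vertices for additive error $\eps$.
Such bounds do not control cuts smaller than that error.

\citet{cgghk} show that high connectivity survives vertex sampling, and \citet{chs} show that
expansion of nearly regular graphs does. Theorem~\ref{thm:exp}(ii) belongs to this line of work.
Theorem~\ref{thm:main} assumes neither connectivity nor expansion. It controls each cut with the
factor $1+\eps$, and it remains valid at bounded degree.

\section{Discussion}

\paragraph{Choosing an augmentation.}
A small cut does not by itself make an augmentation useful. The error floor is $\alpha/\rho$, and the
worst-case unlabeled cost is $\kappa/\rho$. Weakening an augmentation can lower $\alpha$ while making
both ratios worse.

\paragraph{Overlap is not sufficient.}
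Sample points begin to have neighbors at $m\asymp\kappa$. In the range $\kappa\ll m\ll\kappa/\rho$
they have many, and Theorem~\ref{thm:lower} shows that learning from the graph can still fail.

\paragraph{Limitations.}
For weak augmentations in high dimension, $\kappa$ may be very large. The lower bound does not cover
learners that query the kernel away from the sample or have prior knowledge of the labeling. The
cluster probe needs $q$ and $\rho$ and takes exponential time. The spectral probe takes polynomial
time, but our bound for it has $\alpha/\rho^2$ and needs an extra logarithmic factor in $m$. We do
not claim that the power $\eps^{-4}$ in \eqref{eq:m} is optimal.

\appendix
\section{Proofs}\label{app}

Write $\mu\varphi$ and $\hmu\varphi$ for integrals, and put $\nu=\mu+\hmu$. A function on $\X$ is
also a function on the nodes, by evaluation. Set $\sign0=1$, and define
\[
Tf(x)=\int k(x,x')f(x')\,d\mu(x'),\qquad \hT v(x)=\frac1m\sum_ik(x,x_i)v_i,\qquad \hd=\hT1 .
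\]
Symmetry gives $\hmu(v\,Tf)=\mu(f\,\hT v)$ and $\hmu(v\,\hT v')=\hmu(v'\,\hT v)$. For labelings with
values $\pm1$,
\[
\cut(f)=\tfrac12\mu(d-fTf),\qquad \hcut(\sigma)=\tfrac12\hmu(\hd-\sigma\hT\sigma),\qquad
\mix(\sigma,f)=\tfrac12\hmu(d-\sigma Tf).
\]
For a fixed $x$, Bernstein's inequality gives
\begin{equation}\label{eq:deg}
\Pr\big(|\hd(x)-d(x)|\ge u\big)\le Ce^{-c\min(u,u^2)m/\kappa}.
\end{equation}
The same holds at $x=x_i$, because the diagonal term changes the deviation by at most $\kappa/m$. So
the excess degree $\Xi=\nu\big((\hd-2)_+\big)$ has $\E\,\Xi\le Ce^{-cm/\kappa}$ when $m\ge\kappa$.

\subsection{Few population labelings have a small cut}

Put $\lambda_0=a\delta/40$. An \emph{$R$-net} of a family of labelings is a subfamily that contains,
for each member $f$, some $g$ with $\mu\{f\ne g\}\le R$.

\begin{lemma}[Cores]\label{lem:cores}
For $0<\lambda\le\lambda_0$ there are at most $q_\lambda$ disjoint large sets, called the
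$\lambda$-cores, such that every large $S$ with $\partial S\le\lambda/10$ contains at least nine
tenths of the mass of some core.
\end{lemma}

\begin{proof}
Among families $(B_j)$ of disjoint large sets, choose one whose score $\sum_j(\lambda-\partial B_j)$
is within $\lambda/10$ of the supremum. Discard the sets with $\partial B_j>\lambda$. This only raises
the score, and at most $q_\lambda$ sets remain.

Given $S$, put $S_j=B_j\cap S$ and $e_j=w(S_j,B_j\setminus S)$. Then $\sum_je_j\le\lambda/10$ and
\begin{equation}\label{eq:split}
\partial S_j+\partial(B_j\setminus S)=\partial B_j+2e_j\le2\lambda .
\end{equation}
The two pieces of $B_j$ cannot both be large, since splitting $B_j$ would then gain
$\lambda-2e_j>\lambda/10$. By \eqref{eq:small}, a piece that is not large has mass at most
$4\lambda/a\le\delta/10$. We are therefore done if some $B_j\setminus S$ is not large.

Otherwise every $B_j\setminus S$ is large and no $S_j$ is. Replacing every $B_j$ by $B_j\setminus S$
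gains at most $\lambda/10$, so \eqref{eq:split} gives $\sum_j\partial S_j\le3\lambda/10$. By
\eqref{eq:small}, $\sum_j\mu(S_j)\le\delta/10$. The set $S'=S\setminus\bigcup_jS_j$ thus has mass at
least $9\delta/10$, and $\partial S'\le\partial S+\sum_j\partial S_j\le4\lambda/10$. By
\eqref{eq:small} it must be large. The family formed by $S'$ and all the $B_j\setminus S$ gains at
least $\lambda-\partial S'-2\sum_je_j\ge4\lambda/10$, a contradiction.
\end{proof}

\begin{lemma}[Nets with the cores fixed]\label{lem:fixed}
Let $\lambda\le\lambda_0$ and $0<r\le R$. Let $\mathcal F$ be a family of $\pm1$ labelings of cut at
most $r$, such that the mean of $f$ on each $\lambda$-core varies by at most $1/2$ over
$f\in\mathcal F$. With $C_0=352/a$, the family has a $C_0R$-net of log-size at most
$C(r/\lambda)\log(2+1/R)$.
\end{lemma}

\begin{proof}
Define the partial labeling $\tilde f=\sign Tf$ on $\{|Tf|\ge7d/8\}$, and leave it undefined
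elsewhere. Wherever $\tilde f$ is undefined or differs from $f$, we have $(d-fTf)/2>a/16$. This set
therefore has mass at most $\beta:=16R/a$.

\emph{Step 1: the partial labelings shatter at most $80r/\lambda$ points.}
Suppose that $p_1,\dots,p_D$ are shattered. That is, for each $\xi\in\{\pm1\}^D$ some
$f_\xi\in\mathcal F$ has $\tilde f_\xi(p_j)=\xi_j$ for all $j$. For uniform $\xi$, put
$h_j=\E_\xi[\xi_jf_\xi]$. Then $|h_j|\le1$ and $Th_j(p_j)\ge7d(p_j)/8$, and the mean of $h_j$ on any
core is at most $1/4$.

Fix $u\in[1/2,3/4]$ and let $S=\{h_j>u\}$. Markov's inequality for $1-h_j$ gives
$T\one_S(p_j)\ge d(p_j)/2$, so $S$ is large. It cannot contain nine tenths of a core, because the
mean of $h_j$ there would be at least $0.45-0.1>1/4$. Lemma~\ref{lem:cores} gives
$\partial S>\lambda/10$. Integrating over $u$, the function $U_j=(h_j-1/2)_+$ satisfies
\[
\iint k(x,x')\,|U_j(x)-U_j(x')|\,d\mu\,d\mu\ge\lambda/20 .
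\]
For $j\ne l$ we have $h_j+h_l\le\E|\xi_j+\xi_l|=1$, so the $U_j$ have disjoint supports. Hence
\[
\sum_j|U_j(x)-U_j(x')|\le2\max_j|h_j(x)-h_j(x')|\le4\Pr\nolimits_\xi\big(f_\xi(x)\ne f_\xi(x')\big).
\]
Integrating against $k$ gives $D\lambda/20\le4r$.

\emph{Step 2: separated families shatter many sets.}
Take $M\ge2$ members of $\mathcal F$ at pairwise distance greater than $22\beta=C_0R$. Any two of
their partial labelings take opposite values on mass at least $20\beta$. By random sampling and
Chernoff's bound, there is a list of $N\le C'\beta^{-1}\log M$ points on which each is undefined at
most $2\beta N$ times and each pair is opposite at least $10\beta N$ times. Here $C'\ge1$ is absolute.

We claim that any subfamily of size $M'\ge1$ shatters at least $\sqrt{M'}$ subsets of the list,
counting the empty set. This is clear for $M'=1$. For $M'\ge2$, let $\pi_+,\pi_-,\pi_*$ be the
fractions of the subfamily that are positive, negative and undefined at a given point, and let
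$\pi=\min(\pi_+,\pi_-)$. Averaged over the list, $2\pi_+\pi_-$ is at least $5\beta$ and $\pi_*$ is at
most $2\beta$. So some point has $\pi>\pi_*$. There
\[
\sqrt{\pi_+}+\sqrt{\pi_-}\ge\sqrt\pi+\sqrt{\max(\pi,1-2\pi)}\ge1,
\]
as one sees by treating $\pi\ge1/4$ and $\pi\le1/4$ separately. A set shattered by the positive or by
the negative subfamily does not contain this point. A set shattered by both is shattered by their
union after the point is added. The number of shattered sets is thus at least the sum of the two
counts, and the claim follows by induction.

\emph{Step 3: compare the two counts.}
Let $D=80r/\lambda$ and $b=\beta/(4C')\le1$. Then
\[
\sqrt M\le\sum_{j\le D}\binom Nj\le b^{-D}(1+b)^N\le b^{-D}M^{1/4}.
\]
So $\log M\le4D\log(1/b)$, and a maximal separated subfamily is the required net.
\end{proof}

\begin{lemma}[Entropy of small cuts]\label{lem:net}
For $\lambda\le\lambda_0$ and $0<r\le1$, the $\pm1$ labelings of cut at most $r$ have a $C_0r$-net
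$\mathcal N_r$ with
\[
\log|\mathcal N_r|\le q_\lambda\log4+C\,\frac r\lambda\log\Big(2+\frac{\kappa\lambda}r\Big).
\]
\end{lemma}

\begin{proof}
Put $R=r\lambda_0/\lambda$ and $H=(r/\lambda)\log(2+1/R)$. Divide $[-1,1]$ into four intervals of
length $1/2$, and classify labelings by the intervals containing their means on the $\lambda$-cores.
Applying Lemma~\ref{lem:fixed} to each class gives a $C_0R$-net of log-size at most
$q_\lambda\log4+CH$.

Fix a member $f_0$ of this net. Classify the labelings $f$ within $C_0R$ of it by rounding the mean of
$f-f_0$ on each $\lambda_0$-core to the nearest multiple of $1/2$. There are at most $1/\delta$ such
cores. A nonzero entry has eight possible values and requires disagreement on mass at least
$\delta/8$ in that core, so at most $8C_0R/\delta$ entries are nonzero. With $b=\min(R,1)$, the number
of classes is at most $b^{-8C_0R/\delta}(1+8b)^{1/\delta}\le e^{CH}$.

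By Lemma~\ref{lem:fixed} at level $\lambda_0$, each of these classes has a $C_0r$-net of log-size at
most $C(r/\lambda_0)\log(2+1/r)$. This is at most $CH$, because
$u\log(2+1/r)\le\log(2+u/r)+1$ for $u=\lambda/\lambda_0\le1$. Take the union of these nets, and note
that $1/R\le C\kappa\lambda/r$.
\end{proof}

\subsection{A lower tail for a fixed cut}

\begin{lemma}\label{lem:tail}
Let $m\ge\kappa$, $0<\eps\le1/4$ and $\cut(g)\le r\le1$. Then
$\hcut(g)\ge\cut(g)-11\eps r$ with probability at least $1-2e^{-2\eps^2mr}$.
\end{lemma}

\begin{proof}
Extend the sample to an infinite sequence. Its first $N\sim\mathrm{Poisson}(m')$ points, with
$m'=(1-3\eps)m$, form a Poisson process, and $\Pr(N>m)\le e^{-9\eps^2m/2}$. Let
$h(x,x')=k(x,x')\one\{g(x)\ne g(x')\}$, and let $V$ be the sum of $h$ over ordered pairs of points of
the process. Then $\E V=m'^2\cut(g)$, and $V\le m^2\hcut(g)$ when $N\le m$.

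Adding two points $x,x'$ increases $V$ by an amount $Y_{x,x'}$. This is an increasing function of the
process, with mean at most $2\kappa+4m\le6m$. We use the Mecke formula and the Harris--FKG
inequality, by which bounded decreasing functions of a Poisson process are positively correlated
\citep[Theorems~4.4 and~20.4]{lp}. For $L(s)=\E e^{-sV}$ they give
\[
-L'(s)=m'^2\iint h(x,x')\,\E\big[e^{-sV}e^{-sY_{x,x'}}\big]\,d\mu\,d\mu\ \ge\ (1-6ms)\,L(s)\,\E V .
\]
Thus $\log L(s)\le-(s-3ms^2)\E V$. Markov's inequality at $s=\eps/m$ gives
$\Pr(V<\E V-5\eps m^2r)\le e^{-2\eps^2mr}$. Finally, $\E V\ge m^2(\cut(g)-6\eps r)$.
\end{proof}

\subsection{Extending a sample cut (Theorem~\ref{thm:main})}

\begin{proof}
Write $\eps_0$ for the accuracy in the statement and put $t=\eta/\eps_0\le1$. We work with
$\eps=\eps_0/C_2$, where the large constant $C_2$ is fixed in Step~6. Constants in $O(\cdot)$ depend
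only on $a$, and not on $C_2$. A \emph{scale} is a number $r\in\{1,\frac12,\frac14,\dots\}$ with
$r\ge t$. Put $\Lambda=\log(2/(\eps^2t))$, and use Lemma~\ref{lem:net} at level
$\min(\lambda,\lambda_0)$. For a large enough constant in \eqref{eq:m},
\begin{equation}\label{eq:work}
\kappa\Lambda\le\eps^4m,\qquad \eps^2mt\ge1,\qquad \log|\mathcal N_r|\le\eps^2mr
\quad\text{at every scale }r .
\end{equation}

\emph{Step 1: the good event.}
Let $\theta=\kappa/(\eps^2m)\le1$. For $z\in\{-1,0,1\}^m$, let $|z|$ be the size of its support. Put
$\psi=\hT z/\theta$, and let $\bar\psi$ be $\psi$ clipped to $[-3,3]$. For a scale $r$ and
$g\in\mathcal N_r$, define functions on $\X$ by
\[
b=\tfrac12(d-gTg),\quad F=Tg+2\bar\psi,\quad \tau=\sign F,\quad \tau'=\sign T\tau,\quad
u=\tfrac12(\tau-g).
\]
Let $\varphi$ range over the eight functions
\[
\bar\psi,\quad g\bar\psi,\quad b,\quad |u|,\quad uF,\quad gTu,\quad
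\tfrac12(d-\tau'T\tau),\quad \tfrac12(d-\tau T\tau').
\]
Each is bounded by $7$ and depends on the sample only through the points in the support of $z$.
Condition on those points, which contribute at most $14|z|/m$ to $|\hmu\varphi-\mu\varphi|$. Apply
Bernstein's inequality to the others, with variance at most $7\mu|\varphi|$. Outside an event of
probability $2\exp(-3\eps^2mr-|z|\Lambda)$,
\begin{equation}\label{eq:lin}
|\hmu\varphi-\mu\varphi|\le\eps\,\mu|\varphi|+O(\eps r)+O\Big(\frac{|z|\Lambda}{\eps m}\Big).
\end{equation}
We have $\sum_ze^{-|z|\Lambda}=(1+\eps^2t)^m\le e^{\eps^2mr}$. By \eqref{eq:work},
Lemma~\ref{lem:tail} and a union bound, with probability at least $1-Ce^{-\eps^2mt}$ both
\eqref{eq:lin} and
\begin{equation}\label{eq:low}
\hcut(g)\ge\cut(g)-11\eps r
\end{equation}
hold for all $r,g,z,\varphi$. By Markov's inequality and \eqref{eq:m}, also $\Xi\le\eps t$ with
probability at least $1-Ce^{-cm/\kappa}$. Fix a sample with all these properties.

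\emph{Step 2: thinning a sparse vector.}
Fix a scale $r$ and $g\in\mathcal N_r$. Call $v\in\{-1,0,1\}^m$ \emph{sparse} if $\hmu|v|=O(r)$.
Obtain $z$ from a sparse $v$ by keeping each coordinate independently with probability $\theta$. Then
$\E_z\psi=\hT v$ and $\operatorname{Var}_z\psi(x)\le\eps^2\hT|v|(x)$. Since
$\nu(\hT|v|)=\hmu\big(|v|(d+\hd)\big)\le3\hmu|v|+\Xi$, we get
\begin{equation}\label{eq:thin}
\E_z\,\nu\big((\psi-\hT v)^2\big)=O(\eps^2r),\qquad \E_z\,\mu|\psi|=O(r),\qquad
\E_z|z|\Lambda=O(\eps^2mr).
\end{equation}
The last bound uses \eqref{eq:work}. Because $|\hT v|\le\hd$, clipping has the pointwise cost
\begin{equation}\label{eq:clip}
|\psi-\bar\psi|\le(\hd-2)_++(\psi-\hT v)^2 .
\end{equation}
For $h\in\{1,g\}$, symmetry gives $\hmu\big(v(\hT h-Th)\big)=\E_z(\hmu-\mu)(h\psi)$. Replace $\psi$
by $\bar\psi$ using \eqref{eq:clip}, apply \eqref{eq:lin}, and average using \eqref{eq:thin}. This
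proves
\begin{equation}\label{eq:sparse}
\hmu(v\,\hT h)=\hmu(v\,Th)+O(\eps r)\qquad\text{for every sparse $v$ and }h\in\{1,g\}.
\end{equation}

\emph{Step 3: a short description of the vote.}
Fix $\sigma$. Call a scale $r$ \emph{feasible} if some labeling $f_0$ has $\cut(f_0)\le r$ and
$\mix(\sigma,f_0)\le r$. The scale $1$ is feasible. Let $r$ be the smallest feasible scale, choose
$g\in\mathcal N_r$ within $C_0r$ of $f_0$, and put $v=(\sigma-g)/2$ on the nodes. Compare $\sigma_i$
with $g(x_i)$ through $f_0(x)$ and $g(x)$, and integrate against $k(x_i,x)$. This gives
\[
a\,\hmu|v|\le\mix(\sigma,f_0)+\mu\big(\hd\,\one\{f_0\ne g\}\big)+\hmu b=O(r),
\]
where we used $\Xi\le\eps t$ and \eqref{eq:lin} with $z=0$. So $v$ is sparse. Fix a thinning $z$ of
$v$ for which each of the three quantities in \eqref{eq:thin} is at most four times its mean. From
now on $F,\tau,\tau',u$ refer to this $g$ and this $z$.

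Where $\tau\ne g$ we have $gF\le0$, and so $d-2b\le2|\psi|$. Hence $|u|\le2(b+|\psi|)/a$ and
$\mu|u|=O(r)$. By \eqref{eq:lin}, $\hmu|u|=O(r)$ as well. Put $F^*=Tg+2\hT v$. The Cauchy--Schwarz
inequality and \eqref{eq:clip} give
\begin{equation}\label{eq:F}
\hmu\big((|u|+|v|)\,|F-F^*|\big)+\mu\big(|u|\,|F-F^*|\big)=O(\eps r).
\end{equation}

\emph{Step 4: the vote has a small mixed cut.}
Expand $\sigma=g+2v$, and use \eqref{eq:low}, \eqref{eq:sparse} and \eqref{eq:F}:
\begin{align*}
\hcut(\sigma)&=\hcut(g)-2\hmu(v\hT g)-2\hmu(v\hT v)\\
&\ge\cut(g)-\hmu(vTg)-\hmu(vF)-O(\eps r).
\end{align*}
Now expand $\tau=g+2u$ as well. Use \eqref{eq:lin} for $b$ and $gTu$, and then \eqref{eq:F} and
\eqref{eq:lin} for $uF$:
\begin{align*}
\mix(\sigma,\tau)&=\hmu b-\hmu(vTg)-\hmu(gTu)-2\mu(u\hT v)\\
&=\cut(g)-\hmu(vTg)-\mu(uF^*)+O(\eps r)\\
&=\cut(g)-\hmu(vTg)-\hmu(uF)+O(\eps r).
\end{align*}
The vector $e=v-u=(\sigma-\tau)/2$ satisfies $eF\le0$ at every node, because $\tau=\sign F$.
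Subtracting the two estimates gives
\begin{equation}\label{eq:mix}
\mix(\sigma,\tau)\le\hcut(\sigma)+O(\eps r).
\end{equation}

The vote also changes few labels. The vector $e$ is sparse and $\hT\sigma=F^*+\hT g-Tg$, so
\eqref{eq:sparse} and \eqref{eq:F} give $\hmu(e\hT\sigma)\le O(\eps r)$. Moreover
$|e|\hd-e\hT\sigma=|e|(\hd-\sigma\hT\sigma)$ has $\hmu$-mean at most $2\hcut(\sigma)$. Applying
\eqref{eq:sparse} to $|e|$ with $h=1$, we obtain
\begin{equation}\label{eq:changed}
\hmu(|e|d)\le2\hcut(\sigma)+O(\eps r).
\end{equation}

\emph{Step 5: a second vote reaches the population.}
Let $W=\iint k(x,x')\one\{\tau'(x)\ne\tau(x')\}\,d\mu\,d\mu$. It is the $\mu$-mean of each of the
last two functions in Step~1. The label $\tau'(x)$ minimizes the weight of disagreement with $\tau$
around $x$. Therefore $W\le\cut(g)+\mu|u|=O(r)$ and $\mix(\tau',\tau)\le\mix(\sigma,\tau)$. By
\eqref{eq:lin} and \eqref{eq:mix},
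\[
W\le\hcut(\sigma)+O(\eps r),\qquad \mix(\tau,\tau')\le\hcut(\sigma)+O(\eps r).
\]
Matching two pairs of numbers in sorted order minimizes the sum of the distances. Applied to
$(\tau(x),\tau'(x))$ and $(\tau'(x'),\tau(x'))$, this gives
\[
\cut(\min(\tau,\tau'))+\cut(\max(\tau,\tau'))\le2W.
\]
Let $f$ be whichever of the two labelings has the smaller cut. It agrees with $\tau$ or $\tau'$ at
each point, so
\[
\mix(\sigma,f)\le\mix(\sigma,\tau)+\mix(\sigma,\tau')
\le\mix(\sigma,\tau)+\hmu(|e|d)+\mix(\tau,\tau').
\]
By \eqref{eq:mix} and \eqref{eq:changed}, there is $C_3\ge1$, depending only on $a$, with
\begin{equation}\label{eq:onestep}
\cut(f)\le\hcut(\sigma)+C_3\eps r,\qquad \mix(\sigma,f)\le4\hcut(\sigma)+C_3\eps r .
\end{equation}

\emph{Step 6: the smallest feasible scale is small.}
Take $C_2=16C_3$. If $r\ge2t$, then $r/2$ is a scale and is not feasible. By \eqref{eq:onestep},
$4\hcut(\sigma)+r/16>r/2$, and so $r\le16\hcut(\sigma)$. In either case
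$r\le16(\hcut(\sigma)+t)$. Thus $C_3\eps r\le\eps_0\hcut(\sigma)+\eta$, and \eqref{eq:onestep} gives
the theorem.
\end{proof}

\subsection{Inherited expansion (Theorem~\ref{thm:exp} and Proposition~\ref{prop:sym})}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
One of any two disjoint sets has mass at most $1/2$, so $q_{\lambda/2}=1$. For any $\sigma,f$ and
either sign $\iota$, the definition of the mixed cut gives
\begin{equation}\label{eq:vol}
a\,\hmu\{\sigma=\iota\}\le\mix(\sigma,f)+\mu\big(\hd\,\one\{f=\iota\}\big).
\end{equation}

\emph{Part (i).}
Since $\kappa\lambda/\rho\ge a/2$, we may assume that $m\lambda$ exceeds a large constant. For small
constants $c_0,c_1$, put $\eta_1=\kappa\lambda e^{-c_1m\lambda}$ and $\eta=\max(\eta_1,c_0\lambda)$.
Apply Theorem~\ref{thm:main} with $\eps=1$ at level $\lambda/2$. As $\kappa\lambda\le1$, the first
two terms in \eqref{eq:m} are $O(1/\lambda+c_1m)$, and the third is at most $1/(c_0\lambda)$. So
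\eqref{eq:m} holds, and the failure probability is at most $Ce^{-cm\lambda}$.

On the good event, take $\sigma$ and its extension $f$. After changing both signs if necessary,
$S=\{f=-1\}$ has mass at most $1/2$. Let $A=\{\sigma=-1\}$. Then
\[
2\,\partial S\le2\hcut(\sigma)+\eta,\qquad a\,\hmu(A)\le5\hcut(\sigma)+\eta+2\mu(S)+\Xi .
\]
If $\eta\le\hcut(\sigma)+\eta_1$, then $\mu(S)\le\partial S/\rho$ gives
$\hmu(A)\le C(\hcut(\sigma)+\eta_1)/\rho+C\,\Xi$.

Otherwise $\eta=c_0\lambda>\hcut(\sigma)$, so $\partial S<\lambda$ and $S$ is not large. By
\eqref{eq:small}, $\mu(S)\le3c_0\lambda/a$. For small $c_0$ it follows that
$\hmu(A)\le\delta/4+\Xi/a$. So either $\hmu(A)\le2\Xi/a$ or $\hmu(A)\le\delta/2$. In the latter case
\[
\tfrac12\hcut(\sigma)\ge\hmu(\hd\one_A)-\kappa\hmu(A)^2
\ge\tfrac a4\hmu(A)-\tfrac a2\hmu\{\hd<a/2\}.
\]
In all cases
\[
s(\sigma)\le(C_1/\rho)\hcut(\sigma)+C\eta_1/\rho+C\,\Xi+2\hmu\{\hd<a/2\}.
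\]
Take expectations, using \eqref{eq:deg}, and using $s(\sigma)\le1$ off the good event.

\emph{Part (ii).}
We may assume that $\eps$ and $\rho$ are below a small constant. Apply Theorem~\ref{thm:main} at
level $\lambda/2$ with $\eta=\eps\lambda$. With probability at least $1-C/m$ its conclusion holds, and
by \eqref{eq:deg} also $\min_i\hd(x_i)\ge1-\eps$ and $\mu\big((\hd-1-\eps)_+\big)\le\eps\lambda$.

Suppose that $\hat\rho\le\rho$. Let $\sigma$ attain $\hat\rho$, and put $s=s(\sigma)$. From
$\hat\rho\ge1-\eps-\kappa s$ we get $s\ge3/(4\kappa)\ge\lambda$. By \eqref{eq:vol}, each side of the
extension $f$ has mass at least $(1-C\eps-C\rho)s\ge\delta$. Hence
\[
2\max\{\lambda,\ (1-C\eps-C\rho)\rho s\}\le\cut(f)\le2(1+\eps)\hat\rho s+\eps\lambda .
\]
Absorbing $\eps\lambda$ into the left side proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Since $\operatorname{tr}T^2=\kappa$, at most $4\kappa$ eigenvalues $\omega_j$ of $T$ lie in $[1/2,1)$.
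With $\phi_j$ the corresponding orthonormal eigenfunctions, put
$R(x,x')=\sum_j(\phi_j(x)-\phi_j(x'))^2/(1-\omega_j)$. Each term has mean $2$ over the edges, and $R$
is invariant under automorphisms. So $R\le8\kappa$ on every edge.

Let $h$ be the projection of $\one_A$ onto the eigenspaces with eigenvalue at least $1/2$. Then
$\|h-\one_A\|_2^2\le2\,\partial A$, and by Cauchy--Schwarz $(h(x)-h(x'))^2\le8\kappa\,\partial A$ on
edges. Suppose that $\partial A<1/(512\kappa)$. Since $A$ and $A^c$ are large, $h$ takes a value of
at least $3/4$ and a value of at most $1/4$. It changes by at most $1/8$ along an edge, so some
vertex has $|h-1/2|\le1/16$. The neighbors of this vertex have mass $1/\kappa$ and satisfy
$|h-\one_A|\ge5/16$. This contradicts $\|h-\one_A\|_2^2<1/(256\kappa)$.
\end{proof}

\subsection{The inductive upper bound (Theorem~\ref{thm:upper})}

\begin{proof}
\emph{Step 1: from the nodes to new points.}
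Let $\err_m$ be the fraction of mislabeled nodes. If the vote at $x$ is wrong, the nodes whose
assigned label differs from $y(x)$ carry at least half of $\hd(x)$. Integrating over $x$,
\[
\err\le\mu\{\hd<a/2\}+(4/a)\big(\err_m+\mix(y,y)\big).
\]
The first term has mean at most $Ce^{-cm/\kappa}$, and $\E\mix(y,y)\le\alpha$. It remains to bound
$\E[\err_m]$.

\emph{Step 2: expansion inside each cluster.}
Let $m_Q$ be the number of nodes in $Q$. With the measure $\mu(\cdot\mid Q)$, the kernel $\mu(Q)k$ is
bounded by $\kappa\mu(Q)$ and is a $(\rho,\lambda/\mu(Q))$-expander. Condition on which nodes lie in
$Q$. If $m_Q\ge m\mu(Q)/2$, let $Z_Q$ be the maximum in Theorem~\ref{thm:exp}(i) for these nodes.
Otherwise put $Z_Q=1$. The second case has probability at most $e^{-cm/\kappa}$, because
$\mu(Q)\ge a/\kappa$. Therefore
\[
\E\sum_Q\frac{m_Q}mZ_Q\le C\,\frac{\kappa\lambda}\rho\,e^{-cm\lambda}.
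\]
Let $\hcut_Q(\sigma)$ be the part of $\hcut(\sigma)$ that comes from pairs in $Q$. Undoing the
rescaling, every binary $\sigma$ satisfies
\begin{equation}\label{eq:inner}
\min_{\iota=\pm1}\hmu\big(Q\cap\{\sigma=\iota\}\big)\le\frac{2C_1}\rho\,\hcut_Q(\sigma)+\frac{m_Q}mZ_Q .
\end{equation}

\emph{Step 3: the cluster probe.}
The impurity of a part is at most twice its minority mass. By \eqref{eq:inner}, the true partition
has $Z\le2\sum_Q(m_Q/m)Z_Q$, and so does the minimizer $\mathcal P$. Compose $y$ with a uniformly
random map from the classes to $\{\pm1\}$. This halves both $G$ and $\hcut$ in expectation, so
\[
G(y,\mathcal P)\le(4C_1/\rho)\hcut(y)+2Z(\mathcal P).
\]
A part of mass $p$ has no labeled node with probability at most $(1-p)^{n_L}$, and
$p(1-p)^{n_L}\le1/n_L$. Given that it has one, the chosen node is uniform in the part. So the mean of
$\err_m$ given the sample is at most $G(y,\mathcal P)+q/n_L$. Now use $\E\,\hcut(y)\le\alpha$.

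\emph{Step 4: the spectral probe.}
There are at most $\kappa/a\le m$ clusters. Under the stated sample size, Markov's inequality and
\eqref{eq:deg} show that with probability at least $1-C/m$, all $Z_Q\le1/(2m)$ and all
$\hd(x_i)\le2$. By \eqref{eq:inner}, the graph with weights $k(x_i,x_j)/m$ on each cluster then has
edge expansion $h\ge c\rho$. Cheeger's inequality bounds its second Laplacian eigenvalue below by
$h^2/(2\max_i\hd(x_i))\ge c\rho^2$. Edges between clusters only increase the Laplacian
$\operatorname{diag}(\hd)-\hT$, so its $(q+1)$st eigenvalue is at least $c\rho^2$. (If $q\ge m$, the
claimed bound is trivial.)

Let $Y$ be the one-hot labeling and $\Pi$ the projection onto $\phi_1,\dots,\phi_q$. The Laplacian
energy of $Y$ is $\hcut(y)$, so $\|Y-\Pi Y\|^2\le C\hcut(y)/\rho^2$ in $L^2(\hmu)$. The score is an
average of $n_L$ terms sampled without replacement, each with mean $\Pi Y$ and mean squared norm $q$.
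Its variance is therefore at most $q/n_L$. At a mislabeled node, the score has squared distance at
least $1/2$ from $Y$. Hence $\E[\err_m]\le2q/n_L+C\alpha/\rho^2+C/m$.
\end{proof}

\subsection{The lower bound (Theorem~\ref{thm:lower})}

\begin{proof}
Let $R^*$ be the worst-case expected error of the learner. We bound it below by each term in turn.
Given functions $p_s\ge0$ with $\sum_sp_s=1$, draw the seed $s$ with probability $\pi_s=\mu p_s$, and
draw its views with density $p_s/\pi_s$. This gives the augmentation kernel
$k(x,x')=\sum_sp_s(x)p_s(x')/\pi_s$, which satisfies
\begin{equation}\label{eq:seed}
\partial A\ge\tfrac12\sum_s\min\{\mu(p_s\one_A),\,\mu(p_s\one_{A^c})\}.
\end{equation}

\emph{Step 1: blocks and gateways.}
Let $B=2\lfloor\kappa/16\rfloor\in[\kappa/16,\kappa/8]$ and $\gamma=2\rho/B\le1/(4B)$. The space has
two hub points, marked $+$ and $-$, of mass $1/4$ each. It also has $B$ blocks of mass $1/(2B)$. Each
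block consists of a gateway point of mass $\gamma$ and an interior point. Pair the blocks. In each
pair, an independent fair coin assigns one block to each hub.

There is a seed for each block, with $p_s=1$ at its interior point and $p_s=1/2$ at its gateway. There
is a seed for each hub, with $p_s=1$ at the hub and $p_s=1/2$ at the gateways assigned to it. Then
$k\le4B+4\le\kappa$. Neither $\mu$ nor the masses $\pi_s$ depend on the coins.

A hub and its blocks form a component, and we check that its conductance is at least $\rho$. Split
the component in two, and let $A$ be a side that carries at most half of the hub seed. In
\eqref{eq:seed}, this seed contributes at least a quarter of the mass of the hub and gateways in $A$.
If $A$ carries at most half of a block's seed, that seed contributes at least a quarter of the mass
of $A$ in the block. Otherwise the gateway of the block contributes at least $\gamma/4$, through the
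hub seed if it lies in $A$ and through the block seed if it does not. Since $\gamma/4$ is $\rho$
times the mass of a block, summing gives $\partial A\ge\rho\mu(A)$.

\emph{Step 2: the unlabeled term.}
Label each component by the sign of its hub, so that $\cut(y)=0$. Consider the event that the test
point is an interior point, its pair of blocks contains no labeled node, and neither gateway of the
pair is sampled. Since $n_L\le B/2$, it has probability at least
\[
\tfrac14(1-1/B)^{n_L}(1-2\gamma)^m\ge\tfrac18e^{-4\gamma m}.
\]
On this event, reversing the coin of the pair changes the correct label and nothing that the learner
sees. So $R^*\ge\frac1{16}e^{-128m\rho/\kappa}$.

\emph{Step 3: the other two terms.}
These use standard constructions. Take $q-1$ points of mass $1/(2n_L)$ and one point with the
remaining mass, each with its own seed and an independent fair label. Each light point is unlabeled
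with probability at least $1/2$, so $R^*\ge(q-1)/(8n_L)\ge q/(16n_L)$.

Next fix the coins in Step~1, and give independent fair labels to
$J=\min(B,\lfloor\alpha/\gamma\rfloor)$ of the blocks. Each adds at most $\gamma$ to the cut, and each
is unlabeled with probability at least $1/2$. Thus
\[
R^*\ge\frac J{8B}\ge\min\Big\{\frac18,\frac\alpha{16\rho}\Big\}-\frac1{16n_L}.
\]
The subtracted term is at most $R^*$ by the previous bound. Combining the three bounds proves the
theorem.
\end{proof}

\end{document}
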